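\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}

\title{Universal bounds for the binomial tail probabilities\\ with exponentially small relative error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each positive integer $\ell$ we construct explicit upper and lower bounds for the binomial lower tail probability that differ by a factor of at most $1+2\cdot3^{-\ell}$. This factor holds for every number of trials $n$, success probability $0<p<1$, and threshold $1\le k\le pn$, and the bounds take $O(\ell)$ elementary operations to evaluate. For fixed $\ell$ they are asymptotically tight for large and moderate deviations. They come from rational functions of $p$ of degree at most $2\ell$ that enclose the ratio of the tail to its last term, and we prove that exponential decay in the degree is the best possible for uniform rational approximation of this ratio. We also prove the monotonicity conjecture of Zhu, Li, and Hayashi. Combined with their estimates at the mean, it shows that their closed-form lower bound is tight within a factor of $1.26434$, whereas their two-sided bounds are guaranteed to agree only within $89/44$.
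\end{abstract}

\tableofcontents

\section{Introduction}
Binomial tail probabilities govern the error of many procedures in statistics and information theory, and finite-sample analysis often needs more than their exponential order. For integers $0\le k\le n$ and $0<p<1$, put $q=1-p$ and
\begin{equation}
b_{n,k}(p):=\binom nk p^kq^{n-k},\qquad B_{n,k}(p):=\sum_{j=0}^k b_{n,j}(p),\qquad R(n,k,p):=\frac{B_{n,k}(p)}{b_{n,k}(p)} .
\end{equation}
The lower tail is the range $k\le pn$. There the Chernoff bound \cite{Cher52} reads $B_{n,k}(p)\le\rme^{-nD(k/n\|p)}$, where
\[
D(f\|p):=f\ln\frac fp+(1-f)\ln\frac{1-f}{1-p},
\]
but it can exceed the tail by an arbitrarily large factor. Stirling's formula takes care of $b_{n,k}(p)$, so the difficulty lies in the ratio $R$.

Zhu, Li, and Hayashi \cite{ZLH} proposed to judge a pair of upper and lower bounds by three criteria.
\begin{description}
\item[(C1)] The number of elementary operations needed does not depend on $n,k,p$.
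\item[(C2)] The quotient of the two bounds is at most a universal constant throughout the lower tail.
\item[(C3)] This quotient tends to $1$ when $n\to\infty$ with $0<k/n<p$ fixed.
\end{description}
Their main theorem meets all three criteria, with the constant $89/44$ in (C2). It rests on two bounds for $R$ that differ by less than a factor of $2$. The lower one is
\begin{equation}\label{eq:L}
L(n,k,p):=\frac{k+1-pn+\sqrt{(pn-k+1)^2+4qk}}{2}.
\end{equation}
They conjectured that $R/L$ is monotone in each of $n,k,p$ and stays below $180451625/143327232\approx1.25902$ in the lower tail, and they proved the latter bound for $k=pn$.

Other estimates are accurate in parts of the parameter range. Bahadur's upper bound \cite{Baha60} is tight within a factor of $1+npq/(pn-k)^2$, and Mott-Smith \cite{Mott64} gave an upper bound that remains useful near the mean. McKay's bounds \cite{McKa89} involve the Gaussian Mills ratio and differ by the factor $\exp\min\{\sqrt{\pi/(8npq)},1/|pn-k|\}$. The bounds of Zubkov and Serov \cite{ZubkS13} hold for all parameters, but their quotient can be large far from the mean. For the incomplete beta function there are elementary tail bounds \cite{Segu16,HenzD23} and convergent expansions that are uniform in the argument \cite{FerrLP18}. For the Gaussian tail, D\"umbgen \cite{Duem10} obtained modified continued fractions of length $j$ with absolute error $O(j^{-2})$ on the whole half-line.

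In this paper we show that the constant in (C2) can be brought down to $1+2\cdot 3^{-\ell}$ with $O(\ell)$ operations, while (C3) holds with error $O(n^{-\ell})$. We know of no earlier binomial bounds with an exponential rate that is uniform in all three parameters. We also show that, apart from the base of the exponential, rational functions of $p$ cannot approximate $R$ any faster. Finally, we prove the conjecture of \cite{ZLH}.

Our construction uses a three-term recurrence with a shift that depends on the order $\ell$. Shifting the argument to speed up a continued fraction is an idea from Gautschi's algorithm for the error function \cite{Gaut70}. Here it leads to an exact remainder formula, both parts of which can be compared with Gaussian moments for all parameters in the lower tail. One of the two comparisons uses Stein's equation \cite{Stei86}. The proof of the conjecture continues the conditional-mean approach of \cite{ZLH} with a binomial analog of Sampford's inequality \cite{Samp53}.

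Section~\ref{sec:summary} states the results, and Section~\ref{sec:prelim} collects identities and inequalities for the binomial distribution. Section~\ref{sec:ratio} treats the ratio $R$, and Section~\ref{sec:tail} treats the tail probabilities. Section~\ref{sec:conj} proves the conjecture, and Section~\ref{sec:concl} contains closing remarks. Two Gaussian estimates are proved in the appendix.

\section{Summary of results}\label{sec:summary}
We write $\bbN$ for the positive integers and use the abbreviations
\begin{equation}
m:=n-k,\qquad d:=pn-k,\qquad \sigma:=\sqrt{km/n},\qquad x:=d/\sigma ,
\end{equation}
the last two for $1\le k\le n-1$. Note that $mp=d+kq$. If $1\le k\le pn$, then
\begin{equation}\label{eq:range}
m\ge1,\qquad d\ge0,\qquad kq\le\sigma^2\le mp .
\end{equation}
Arithmetic operations, comparisons, square roots, exponentials, and logarithms count as elementary operations. Numerical constants, including the Bernoulli numbers, are regarded as stored.

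\subsection{Evaluation of the ratio $B_{n,k}(p)/b_{n,k}(p)$}
Let $\ell\in\bbN$ and $1\le k\le pn$. Define
\begin{equation}\label{eq:tau}
\tau:=\min\biggl\{\frac12,\ \frac1\sigma\sqrt{\frac\ell2}\biggr\},\qquad \omega:=(1-\tau)(1-q\tau),
\end{equation}
and, for $0\le j\le k$,
\begin{equation}
\alpha_j:=d+kq\tau+j(1+q-2q\tau),\qquad \beta_j:=j(k-j+1)q\omega .
\end{equation}
Starting from $G_0=Q_0=1$ and $P_0=P_{-1}=Q_{-1}=0$, set
\begin{equation}\label{eq:rec}
\begin{aligned}
G_{j+1}&=(k-j)q\tau\,G_j,\\
Q_{j+1}&=\alpha_jQ_j+\beta_jQ_{j-1},\\
P_{j+1}&=\alpha_jP_j+\beta_jP_{j-1}+mp\,G_j .
\end{aligned}
\end{equation}
All terms are nonnegative, and $Q_j>0$ for $0\le j\le k+1$ because $\alpha_j>0$. Our bounds are
\begin{equation}\label{eq:LU}
L_\ell:=\frac{P_N}{Q_N},\qquad U_\ell:=\frac{P_N}{Q_N-G_N},\qquad\text{where } N=\min\{2\ell,k+1\}.
\end{equation}
The following theorem is proved in Section~\ref{sec:ratio}.

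\begin{theorem}\label{thm:ratio}
Suppose $n,k,\ell\in\bbN$, $0<p<1$, and $k\le pn$. Then $Q_N>G_N$ and
\begin{equation}\label{eq:main}
L_\ell\le\frac{B_{n,k}(p)}{b_{n,k}(p)}\le U_\ell\le\frac{L_\ell}{1-\epsilon_\ell},\qquad
\epsilon_\ell:=\Bigl[2+\bigl(1+x\sqrt{2/\ell}\,\bigr)^2\Bigr]^{-\ell}\le3^{-\ell}.
\end{equation}
If in addition $k<2\ell$, then $L_\ell=U_\ell$.
\end{theorem}

The bounds require $O(\ell)$ arithmetic operations and one square root. Some nonrational operation is needed: since $R(2k,k,1/2)\sim\sqrt{\pi k}/2$, no fixed rational function of $(n,k,p)$ stays within a constant factor of $R$.

The shift $\tau$ does not depend on $p$. Thus $\alpha_j$ is linear and $\beta_j$ is quadratic in $p$, and $P_j,Q_j,G_j$ are polynomials in $p$ of degree at most $j$. So $L_\ell$ and $U_\ell$ belong to $\mathcal R_{2\ell}$, where $\mathcal R_N$ denotes the real rational functions of $p$ whose numerator and denominator have degree at most $N$. The best uniform accuracy available in this class is
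\begin{equation}
\mathcal E_N:=\sup_{1\le k<n}\ \inf_{r\in\mathcal R_N}\ \sup_{k/n\le p<1}\biggl|\frac{r(p)}{R(n,k,p)}-1\biggr| .
\end{equation}
Here the coefficients of $r$ may depend on $n$ and $k$ in any way.

\begin{theorem}\label{thm:opt}
For every integer $N\ge2$,
\begin{equation}
219^{-N-1}\le\mathcal E_N\le3^{-\lfloor N/2\rfloor}.
\end{equation}
Hence the least degree that guarantees relative error $\epsilon$ throughout the lower tail is $\Theta(\ln(1/\epsilon))$ as $\epsilon\to0$.
\end{theorem}

\subsection{Evaluation of the tail probability $B_{n,k}(p)$}
For $s\in\bbN$, the Stirling remainder and the partial sums of its asymptotic series are
\[
\vartheta(s):=\ln\frac{s!\,\rme^s}{\sqrt{2\pi s}\,s^s},\qquad
\Sigma_i(s):=\sum_{j=1}^i\frac{\mathsf B_{2j}}{2j(2j-1)s^{2j-1}},
\]
where $\mathsf B_{2j}$ are the Bernoulli numbers. For $s\le\ell$ let $\vartheta_\ell^\pm(s):=\vartheta(s)$. For $s>\ell$ let $\vartheta^-_\ell(s)$ and $\vartheta^+_\ell(s)$ be the smaller and the larger of $\Sigma_\ell(s)$ and $\Sigma_{\ell+1}(s)$. In both cases $O(\ell)$ operations suffice. Define
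\begin{equation}\label{eq:Bpm}
\begin{aligned}
B^-_\ell&:=\frac{L_\ell}{\sqrt{2\pi}\,\sigma}\,\rme^{-nD(\frac kn\|p)}\,\rme^{\vartheta^-_\ell(n)-\vartheta^+_\ell(k)-\vartheta^+_\ell(m)},\\
B^+_\ell&:=\frac{U_\ell}{\sqrt{2\pi}\,\sigma}\,\rme^{-nD(\frac kn\|p)}\,\rme^{\vartheta^+_\ell(n)-\vartheta^-_\ell(k)-\vartheta^-_\ell(m)}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:tail}
Suppose $n,k,\ell\in\bbN$, $0<p<1$, and $k\le pn$. Then
\begin{equation}\label{eq:tail}
B_\ell^-\le B_{n,k}(p)\le B_\ell^+\le\bigl(1+2\cdot3^{-\ell}\bigr)B_\ell^- .
\end{equation}
Moreover, with a constant $C_\ell$ that depends only on $\ell$,
\begin{equation}\label{eq:tail2}
B_\ell^+/B_\ell^-\le1+C_\ell\bigl[(1+x)^{-2\ell}+\sigma^{-4\ell-2}\bigr].
\end{equation}
\end{theorem}

Already for $\ell=1$ the factor in \eqref{eq:tail} is $5/3<89/44$. It is below $1.01$ for $\ell=5$ and below $1+10^{-6}$ for $\ell=14$. Now fix $\ell$ and $p$. If $k/n\in(0,p)$ is fixed, then $x$ and $\sigma$ have order $\sqrt n$, and \eqref{eq:tail2} gives $B_\ell^+/B_\ell^-=1+O(n^{-\ell})$. So every order satisfies (C1)--(C3). For moderate deviations, where $d/\sqrt n\to\infty$ and $d/n\to0$, the quotient is $1+O((n/d^2)^\ell)$.

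\subsection{The exact accuracy of the closed-form bound}
The next theorem settles Conjecture~1 of \cite{ZLH}. Put $c_*:=180451625/143327232$. The lower bound for the tail given in \cite{ZLH} is
\[
B^\downarrow_{n,k}(p):=\frac{L(n,k,p)}{\sqrt{2\pi}\,\sigma}\,\rme^{-nD(\frac kn\|p)}\,\rme^{\frac1{12n}-\frac1{12k}-\frac1{12m}} .
\]

\begin{theorem}\label{thm:conj}
Suppose $0\le k\le n$ are integers and $0<p<1$. Then $R(n,k,p)/L(n,k,p)$ equals $1$ for $k=0$ and is strictly increasing in $k$. For $k\ge1$ it is strictly decreasing in $n$ and in $p$. In addition,
\begin{align}
R(n,k,p)&<c_*\,L(n,k,p)&&\text{if } k\le pn,\label{eq:c1}\\
R(n,k,p)&<\sqrt{\pi/2}\,L(n,k,p)&&\text{if } k\le pn-1,\label{eq:c2}\\
B^\downarrow_{n,k}(p)<B_{n,k}(p)&<1.26434\,B^\downarrow_{n,k}(p)&&\text{if } 1\le k\le pn.\label{eq:c3}
\end{align}
\end{theorem}

The new part is the monotonicity. As was pointed out in \cite{ZLH}, it reduces \eqref{eq:c1}--\eqref{eq:c3} to boundary cases proved there. That paper also shows that the constants in \eqref{eq:c1} and \eqref{eq:c2} cannot be lowered.

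\section{Binomial probabilities}\label{sec:prelim}
From now on we omit the arguments of $R$ and $L$ when they are $(n,k,p)$.

\subsection{An integral representation}
\begin{lemma}\label{lem:V}
Suppose $1\le k\le n-1$ and $0<p<1$. Then there is a random variable $V$ with values in $[0,1]$ such that every $h\in C^1[0,1]$ satisfies
\begin{equation}\label{eq:stein}
\E\bigl[(d+kqV)h(V)-(1-V)(1-qV)h'(V)\bigr]=\frac{mp}{R}\,h(0).
\end{equation}
If in addition $k\le pn$, $h(0)=0$, and $h'\ge0$, then
\begin{equation}\label{eq:steinineq}
\sigma^2\,\E[Vh(V)]\le\E\, h'(V).
\end{equation}
\end{lemma}

\begin{proof}
In the beta integral $B_{n,k}(p)=m\binom nk\int_0^qu^{m-1}(1-u)^k\,du$, substitute $u=q(1-v)/(1-qv)$. Then $1-u=p/(1-qv)$, and we obtain
\[
R=mp\int_0^1\psi(v)\,dv,\qquad \psi(v):=(1-v)^{m-1}(1-qv)^{-n-1}.
\]
Let $V$ have density $mp\,\psi/R$. The function $\Psi(v):=(1-v)(1-qv)\psi(v)$ satisfies $\Psi(0)=1$, $\Psi(1)=0$, and $\Psi'(v)=-(d+kqv)\psi(v)$. Integrating $-(\Psi h)'$ over $[0,1]$ gives \eqref{eq:stein}.

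Under the additional assumptions we have $h\ge0$, and \eqref{eq:range} gives $d+kqV\ge(d+kq)V\ge\sigma^2V$. Since $(1-V)(1-qV)\le1$, inequality \eqref{eq:steinineq} follows.
\end{proof}

\subsection{Connection with the conditional mean}
Let $w_j:=b_{n,k-j}(p)/b_{n,k}(p)$ for $0\le j\le k$, and $w_j:=0$ for $j>k$. Then $R=\sum_jw_j$ and
\begin{equation}\label{eq:w}
w_0=1,\qquad p(m+j+1)\,w_{j+1}=q(k-j)\,w_j .
\end{equation}
Let $Y$ take the value $j$ with probability $w_j/R$, and put $\nu:=\E Y$. Thus $k-\nu$ is the mean of the binomial variable given that it is at most $k$. We also write
\[
\lambda:=L-1,\qquad S:=\sqrt{(d+1)^2+4qk}=2\lambda+d+1 .
\]
For $1\le k\le n$, definition \eqref{eq:L} gives $\lambda>0$ and
\begin{equation}\label{eq:lambda}
\lambda(\lambda+d+1)=qk,\qquad \lambda S=\lambda^2+qk,\qquad d+\lambda=\frac{mp}{L}\ge0,\qquad S\ge1+\lambda .
\end{equation}

\begin{lemma}\label{lem:nu}
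Suppose $1\le k\le n$ and $0<p<1$. Then
\begin{equation}\label{eq:nu}
d+\nu=\frac{mp}{R},\qquad R>L,\qquad \frac{qk}{S+q}\le\nu\le\lambda .
\end{equation}
\end{lemma}

The inequality $R>L$ and its derivation from the conditional mean are due to \cite{ZLH}. We add the lower bound on $\nu$, using the second-moment inequality familiar for distributions with increasing failure rate \cite{BarlP75}.

\begin{proof}
Summing \eqref{eq:w} over $j$ gives $p(m+\nu)-mp/R=q(k-\nu)$, which is the first claim. Multiplying \eqref{eq:w} by $j+1$ before summing gives $p\,\E[Y(m+Y)]=q\,\E[(k-Y)(Y+1)]$, that is,
\begin{equation}\label{eq:second}
\E[Y(Y-1)]+(d+1+q)\nu=qk .
\end{equation}

By \eqref{eq:w}, $w_{j+1}/w_j$ decreases for $0\le j\le k$. Hence $\Pr(Y\ge j)/\Pr(Y=j)=\sum_{i\ge0}w_{j+i}/w_j$ is nonincreasing in $j$, and so is $\Pr(Y\ge j+1)/\Pr(Y\ge j)$. It follows that $\Pr(Y\ge i+j)\le\Pr(Y\ge i)\Pr(Y\ge j)$ for all $i,j\ge0$. Since $\Pr(Y\ge1)=1-1/R$, we get
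\begin{equation}\label{eq:nbu}
\nu\le\sum_{j=1}^k\Bigl(1-\frac1R\Bigr)^j<R-1,\qquad
\E\binom Y2=\sum_{i,j\ge1}\Pr(Y\ge i+j)\le\nu^2 .
\end{equation}
The first inequality gives $R(d+R-1)>mp$. The equation $t(d+t-1)=mp$ has the root $L$ and a nonpositive root, so $R>L$. Therefore $d+\nu=mp/R\le mp/L=d+\lambda$. Finally, \eqref{eq:second} and \eqref{eq:nbu} give
\[
qk\le\nu(2\nu+d+1+q)\le\nu(S+q). \qedhere
\]
\end{proof}

\section{Bounds of every order for the ratio $B_{n,k}(p)/b_{n,k}(p)$}\label{sec:ratio}

\subsection{Upper and lower bounds}
Theorem~\ref{thm:ratio} follows from three lemmas, which are proved in Section~\ref{sec:three}. In all three we assume the hypotheses of that theorem, and $V$ is the variable in Lemma~\ref{lem:V}. Put
\[
J_j:=\E\,(1-V/\tau)^j .
\]

\begin{lemma}\label{lem:exact}
For $0\le j\le k+1$ we have $R\,(Q_j-G_jJ_j)=P_j$.
\end{lemma}

\begin{lemma}\label{lem:J}
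We have $0\le J_{2\ell}\le1$.
\end{lemma}

\begin{lemma}\label{lem:Q}
If $k\ge2\ell$, then $G_{2\ell}\le\epsilon_\ell\,Q_{2\ell}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
If $k<2\ell$, then $N=k+1$ and $G_N=0<Q_N$, so $L_\ell=U_\ell=R$ by Lemma~\ref{lem:exact}. If $k\ge2\ell$, then $N=2\ell$, and Lemmas~\ref{lem:exact} and \ref{lem:J} give
\[
R\,(Q_N-G_N)\le P_N\le R\,Q_N .
\]
By Lemma~\ref{lem:Q}, $Q_N-G_N\ge(1-\epsilon_\ell)Q_N>0$. This proves \eqref{eq:main}.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:exact}--\ref{lem:Q}}\label{sec:three}
We need two facts about a standard normal variable $Z$. They are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gauss}
Suppose $\ell\in\bbN$ and $y\ge1$. Then
\begin{align}
\E\bigl(1-\sqrt{2/\ell}\,|Z|\bigr)^{2\ell}&\le1,\label{eq:g1}\\
\E\bigl(y+\sqrt{2/\ell}\,Z\bigr)^{2\ell}&\ge(2+y^2)^\ell.\label{eq:g2}
\end{align}
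\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Put $X=\tau-V$. Then
\[
d+kqV=d+kq\tau-kqX,\qquad (1-V)(1-qV)=\omega+(1+q-2q\tau)X+qX^2 .
\]
So \eqref{eq:stein} with $h(v)=(\tau-v)^j$ reads
\[
\alpha_j\,\E X^j+j\omega\,\E X^{j-1}-(k-j)q\,\E X^{j+1}=\frac{mp}{R}\,\tau^j ,\qquad 0\le j\le k,
\]
where the middle term is absent for $j=0$. Multiply by $G_j/\tau^j$ and set $M_j:=G_jJ_j=G_j\tau^{-j}\,\E X^j$ and $M_{-1}:=0$. This gives
\[
M_{j+1}=\alpha_jM_j+\beta_jM_{j-1}-\frac{mp}{R}\,G_j,\qquad M_0=1 .
\]
By \eqref{eq:rec}, the sequence $Q_j-P_j/R$ has the same recurrence and initial values. So it equals $M_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
The exponent is even, so $J_{2\ell}\ge0$. If $\tau=1/2$, then $|1-V/\tau|\le1$ and we are done. Otherwise $\sigma^2\tau^2=\ell/2$. Put $W=V/(2\tau)$. By \eqref{eq:steinineq},
\begin{equation}\label{eq:W}
2\ell\,\E[W\phi(W)]\le\E\,\phi'(W)
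\end{equation}
for every $\phi\in C^1[0,\infty)$ with $\phi(0)=0$ and $\phi'\ge0$. We choose
\[
g(t):=(1-2t)^{2\ell}-1,\qquad \phi(u):=-\rme^{\ell u^2}\int_0^ug(t)\,\rme^{-\ell t^2}dt ,
\]
so that $\phi(0)=0$ and $\phi'(u)=2\ell u\,\phi(u)-g(u)$.

We check that $\phi'\ge0$. On $[0,1]$ this holds because $g\le0$ and $\phi\ge0$. Let $u>1$. Inequality \eqref{eq:g1} says that $\int_0^\infty g(t)\rme^{-\ell t^2}dt\le0$. Also, $g(t)/t$ is nondecreasing because $g$ is convex and $g(0)=0$. Hence
\[
\phi(u)\ge\rme^{\ell u^2}\int_u^\infty g(t)\,\rme^{-\ell t^2}dt\ge\frac{g(u)}{u}\,\rme^{\ell u^2}\int_u^\infty t\,\rme^{-\ell t^2}dt=\frac{g(u)}{2\ell u},
\]
which means $\phi'(u)\ge0$.

Now \eqref{eq:W} applies and gives $J_{2\ell}-1=\E\,g(W)=\E[2\ell W\phi(W)-\phi'(W)]\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
For $0\le j\le2\ell$ we have $G_j>0$. Put $H_j:=Q_j/G_j$ and $H_{-1}:=0$. Since $1-\omega=\tau(1+q-q\tau)$, the recurrence for $Q_j$ becomes
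\[
(k-j)q\tau^2\,(H_{j+1}-H_j)=d\tau H_j+j\bigl[(1-\omega)H_j+\omega H_{j-1}\bigr],\qquad 0\le j<2\ell .
\]
The right side is nonnegative, so $H_j$ is nondecreasing and the bracket is at least $H_{j-1}$. By \eqref{eq:range} and \eqref{eq:tau}, $(k-j)q\le\sigma^2$ and $\sigma\tau\le\sqrt{\ell/2}$. Therefore
\[
H_{j+1}\ge yH_j+\frac{2j}{\ell}H_{j-1},\qquad y:=1+x\sqrt{2/\ell},\qquad H_0=1 .
\]
By Gaussian integration by parts, the moments $\E(y+\sqrt{2/\ell}\,Z)^j$ satisfy this recurrence with equality. By induction they are at most $H_j$. So \eqref{eq:g2} gives $H_{2\ell}\ge(2+y^2)^\ell=1/\epsilon_\ell$.
\end{proof}

\subsection{Optimality of the exponential rate}
\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The upper bound follows from Theorem~\ref{thm:ratio} with $r=L_{\lfloor N/2\rfloor}$. For the lower bound we take $k=N+1$ and let $n\to\infty$. Below, $\|\cdot\|$ denotes the maximum norm on $[0,1]$ and also the induced operator norm.

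\medskip\noindent\textbf{Step 1:} Reduction to polynomial division. The odds ratio $t=kq/(mp)$ is a fractional linear function of $p$ that maps $[k/n,1)$ onto $(0,1]$. By \eqref{eq:w},
\[
R=F_n(t):=\sum_{j=0}^k t^j\prod_{i=1}^j\frac{(k-i+1)\,m}{k\,(m+i)} .
\]
Let $\mathcal T_n$ be the linear map that sends a polynomial of degree at most $2k-1$ to its quotient on division by $F_n$.

Suppose $r\in\mathcal R_N$ has relative error at most $\epsilon$ on $[k/n,1)$. Write $r=A(t)/C(t)$, where $A$ and $C\not\equiv0$ have degree at most $k-1$. The polynomial $\Delta=CF_n-A$ satisfies $\|\Delta\|\le\epsilon F_n(1)\|C\|$ and $\mathcal T_n\Delta=C$. Hence $\epsilon\ge1/(F_n(1)\|\mathcal T_n\|)$.

As $n\to\infty$, the coefficients of $F_n$ converge to those of
\[
F(t):=c\,t^k\sum_{i=0}^k\frac{(k/t)^i}{i!},\qquad c:=\frac{k!}{k^k}.
\]
This polynomial still has degree $k$, so $\mathcal T_n$ converges to the quotient map $\mathcal T$ of $F$. Consequently
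\begin{equation}\label{eq:ET}
\mathcal E_N\ge\frac1{F(1)\,\|\mathcal T\|}.
\end{equation}

\noindent\textbf{Step 2:} Estimate of $\|\mathcal T\|$. Let $\Delta$ be any polynomial of degree at most $2k-1$. As $z\to\infty$ we have $F(z)=cz^k[\rme^{k/z}+O(z^{-k-1})]$, and so
\[
\frac{\Delta(z)}{F(z)}=\frac{\Delta(z)\,\rme^{-k/z}}{c\,z^k}+O(z^{-2}).
\]
Thus $\mathcal T\Delta$ is the polynomial part of the Laurent series of the first term on the right. That term is analytic for $z\neq0$, so
\[
(\mathcal T\Delta)(t)=\frac1{2\pi\mathrm i}\oint_{|z|=3/2}\frac{\Delta(z)\,\rme^{-k/z}}{c\,z^k\,(z-t)}\,dz,\qquad 0\le t\le1 .
\]
Bernstein's inequality \cite[Chapter 4]{DeVoL93} states that $|\Delta(z)|\le\rho^{2k-1}\|\Delta\|$ whenever $\rho\ge1$ and $|z|+|z-1|\le(\rho+\rho^{-1})/2$. On our circle $|z|+|z-1|\le4$, so we may take $\rho=4+\sqrt{15}$. Moreover, $|z-t|\ge1/2$, $|\rme^{-k/z}|\le\rme^{2k/3}$, and $F(1)\le c\,\rme^k$. These estimates give
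\[
F(1)\,\|\mathcal T\|\le\frac3\rho\Bigl(\frac23\,\rho^2\,\rme^{5/3}\Bigr)^k<219^k,
\]
since $\frac23\rho^2\rme^{5/3}<218.8$. Together with \eqref{eq:ET}, this proves the theorem.
\end{proof}

\section{Bounds of every order for the tail probabilities}\label{sec:tail}

\subsection{The lower tail}
\begin{proof}[Proof of Theorem~\ref{thm:tail}]
By the definition of $\vartheta$,
\begin{equation}\label{eq:b}
b_{n,k}(p)=\frac1{\sqrt{2\pi}\,\sigma}\,\rme^{-nD(\frac kn\|p)}\,\rme^{\vartheta(n)-\vartheta(k)-\vartheta(m)} .
\end{equation}
It is classical that $\vartheta(s)$ lies between any two consecutive partial sums $\Sigma_i(s)$ and $\Sigma_{i+1}(s)$ \cite[\S5.11(ii)]{NIST}. So $\vartheta_\ell^-\le\vartheta\le\vartheta_\ell^+$, and Theorem~\ref{thm:ratio} gives the first two inequalities in \eqref{eq:tail}.

Let $\eta(s):=\vartheta_\ell^+(s)-\vartheta_\ell^-(s)$. By \eqref{eq:main},
\begin{equation}\label{eq:quot}
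\frac{B_\ell^+}{B_\ell^-}\le\frac{\rme^{\eta(n)+\eta(k)+\eta(m)}}{1-\epsilon_\ell}.
\end{equation}
For $s\le\ell$ we have $\eta(s)=0$. For $s\ge\ell+1$, Euler's formula $|\mathsf B_{2j}|=2\zeta(2j)(2j)!/(2\pi)^{2j}$ and the bound $(2\ell)!\le(\ell+\frac12)^{2\ell}\le s^{2\ell}$ give
\begin{equation}\label{eq:eta}
\eta(s)=\frac{2\zeta(2\ell+2)\,(2\ell)!}{(2\pi)^{2\ell+2}\,s^{2\ell+1}}\le\frac{\zeta(4)}{(2\pi)^{2\ell+2}}<\frac{3^{-\ell}}{36}.
\end{equation}
With $a=3^{-\ell}\le1/3$, the right side of \eqref{eq:quot} is therefore at most
\[
\frac{\rme^{a/12}}{1-a}\le\frac{1+a/3}{1-a}\le1+2a .
\]
This completes the proof of \eqref{eq:tail}.

Finally, $n,k,m\ge\sigma^2$, so \eqref{eq:eta} shows that the exponent in \eqref{eq:quot} is bounded and is $O(\sigma^{-4\ell-2})$. Also $\epsilon_\ell\le1/3$ and $\epsilon_\ell=O((1+x)^{-2\ell})$. The implied constants depend only on $\ell$, which proves \eqref{eq:tail2}.
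\end{proof}

\subsection{The upper tail and the remaining thresholds}
The upper tail $\bar B_{n,k}(p):=\sum_{j=k}^nb_{n,j}(p)$ equals $B_{n,n-k}(q)$. So for $pn\le k\le n-1$, Theorems~\ref{thm:ratio} and \ref{thm:tail} apply to it after $(k,p)$ is replaced by $(n-k,q)$. Taking complements covers all other thresholds.

\begin{corollary}
Suppose $n,\ell\in\bbN$, $k\in\{0,\dots,n\}$, and $0<p<1$. Then $O(\ell)$ elementary operations yield an interval that contains $B_{n,k}(p)$ and has length at most $2\cdot3^{-\ell}B_{n,k}(p)$. The same holds for $\bar B_{n,k}(p)$.
\end{corollary}

\begin{proof}
For $k=0,n-1,n$ the value of $B_{n,k}(p)$ is $q^n$, $1-p^n$, $1$, respectively. For $1\le k\le pn$ use Theorem~\ref{thm:tail}. For $pn<k\le n-2$ apply that theorem to $B_{n,n-k-1}(q)=1-B_{n,k}(p)$. This number is at most $B_{n,k}(p)$, because a median of the binomial distribution is at most $\lceil pn\rceil$ \cite{KaasB80}. The claim for $\bar B_{n,k}(p)$ follows by symmetry.
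\end{proof}

\section{Proof of the conjecture on the tail probability}\label{sec:conj}
The monotonicity statements need only Lemma~\ref{lem:nu}. For the constants we quote the following results.

\begin{proposition}[{\cite[Lemmas 6.3, 6.2, and 5.3]{ZLH}}]\label{pro:ZLH}
Suppose $k,n\in\bbN$ and $k\le n-1$. Then
\[
\frac{R(n,k,k/n)}{L(n,k,k/n)}<c_*,\qquad \frac{R(n,k-1,k/n)}{L(n,k-1,k/n)}<\sqrt{\frac\pi2},\qquad
1<\frac{\rme^{\vartheta(n)-\vartheta(k)-\vartheta(m)}}{\rme^{\frac1{12n}-\frac1{12k}-\frac1{12m}}}\le\frac{\sqrt\pi\,\rme^{1/8}}2 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:conj}]
For $k=0$ we have $R=L=1$, and for $k\ge1$ we have $R>L$ by Lemma~\ref{lem:nu}. So it suffices to consider $k\ge1$. We treat the three variables in turn and then deduce the bounds.

\medskip\noindent\textbf{Step 1:} Monotonicity in $p$. We have $\partial_pB_{n,k}=-(m/q)\,b_{n,k}$ and $\partial_p\ln b_{n,k}=-d/(pq)$. So \eqref{eq:nu} gives
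\[
pq\,\partial_p\ln R=d-\frac{mp}R=-\nu .
\]
Differentiating the first identity in \eqref{eq:lambda} gives $S\,\partial_p\lambda=-(n\lambda+k)$. The same identity shows that $p(n\lambda+k)=(1+\lambda)(k-\lambda)$. Hence $pq\,\partial_p\ln L=-q(k-\lambda)/S$. By \eqref{eq:nu} and \eqref{eq:lambda},
\[
pq\,\partial_p\ln\frac RL\le\frac{q(k-\lambda)}S-\frac{qk}{S+q}=-\frac{q\lambda(\lambda+q)}{S(S+q)}<0 .
\]

\noindent\textbf{Step 2:} Monotonicity in $n$. Suppose $m\ge1$. Replacing $n$ by $n-1$ multiplies $w_j$ by $(m+j)/m$, so
\[
\frac{R(n-1,k,p)}{R}=1+\frac\nu m .
\]
Put $\delta=L(n-1,k,p)-L$. Then $(\lambda+\delta)(\lambda+\delta+d+1-p)=qk$, which simplifies to $\delta(S-p)+\delta^2=p\lambda$. As $S>p$, we get $\delta\le p\lambda/(S-p)$. By \eqref{eq:lambda} and \eqref{eq:nu},
\[
\frac{m\delta}L\le\frac{\lambda(d+\lambda)}{S-p}=\frac{qk-\lambda}{S-p}=\frac{qk}{S+q}-\frac{\lambda(\lambda+q)}{(S-p)(S+q)}<\nu .
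\]
Thus $L(n-1,k,p)/L<R(n-1,k,p)/R$.

\medskip\noindent\textbf{Step 3:} Monotonicity in $k$. Suppose again $m\ge1$. From $R(n,k+1,p)=1+(k+1)qR/(mp)$ and \eqref{eq:nu} we get
\[
\frac{R(n,k+1,p)}R=1+\frac{q+\nu}{mp}.
\]
Now put $\delta=L(n,k+1,p)-L$. Then $(\lambda+\delta)(\lambda+\delta+d)=q(k+1)$, which simplifies to $\delta(S-1)+\delta^2=q+\lambda$. As $S>1$, we get $\delta\le(q+\lambda)/(S-1)$. Since $mp/L=S-1-\lambda$,
\[
\frac{mp\,\delta}L\le q+\lambda-\frac{\lambda(q+\lambda)}{S-1}<q+\lambda-\frac{\lambda(q+\lambda)}{S+q}=q+\frac{qk}{S+q}\le q+\nu .
\]
Thus $L(n,k+1,p)/L<R(n,k+1,p)/R$.

\medskip\noindent\textbf{Step 4:} The constants. If $1\le k\le pn$, then $k\le n-1$, and by Step~1 the value of $R/L$ at $p$ is at most its value at $k/n$. If $k\le pn-1$, then $k+1\le n-1$, and we compare with the value at $(k+1)/n$ instead. So Proposition~\ref{pro:ZLH} gives \eqref{eq:c1} and \eqref{eq:c2}. By \eqref{eq:b} and the last part of that proposition,
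\[
1<\frac{B_{n,k}(p)}{B_{n,k}^\downarrow(p)}<c_*\,\frac{\sqrt\pi\,\rme^{1/8}}2<1.26434,
\]
which is \eqref{eq:c3}.
\end{proof}

\section{Conclusion}\label{sec:concl}
The binomial tail can be enclosed to relative accuracy $\epsilon$ with $O(\ln(1/\epsilon))$ elementary operations, uniformly in $n$, $k$, and $p$. The underlying bounds for $B_{n,k}(p)/b_{n,k}(p)$ are rational in $p$, and their degree has the least possible order. When a single closed formula is preferred, the bound $L$ of \cite{ZLH} is now known to have worst-case factor exactly $180451625/143327232$ in the lower tail.

The bases in Theorem~\ref{thm:opt} have not been optimized. That theorem places every limit point of $\mathcal E_N^{-1/N}$ between $\sqrt3$ and $219$, and the exact rate remains open.

\appendix
\section{Proof of Lemma~\ref{lem:gauss}}\label{app}

\textbf{Step 1:} Proof of \eqref{eq:g1}. Put $N=2\ell$ and $T=|Z|/\sqrt N$. The claim is that $\E(1-2T)^N\le1$. For $N=2$ the expectation equals $3-4/\sqrt\pi<1$.

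Let $N\ge4$. For $t\ge0$ we have $(1-2t)^N\le\rme^{-2Nt}+t^{2N}$, because $1-2t\le\rme^{-2t}$ and $2t-1\le t^2$. The density of $T$ is at most $\sqrt{2N/\pi}$, so
\[
\E\,\rme^{-2NT}\le\frac1{\sqrt{2\pi N}}<\frac15 .
\]
Pairing the factors $j$ and $2N-j$ of $(2N-1)!!$ gives
\[
\E\,T^{2N}=\frac{(2N-1)!!}{N^N}\le\frac{2N-1}{N^2}\le\frac7{16}.
\]
The sum of these two bounds is less than $1$.

\medskip\noindent\textbf{Step 2:} Proof of \eqref{eq:g2}. For $\ell=1,2,3$ the left side equals
\[
y^2+2,\qquad y^4+6y^2+3,\qquad y^6+10y^4+20y^2+\tfrac{40}9,
\]
respectively, and each is at least $(2+y^2)^\ell$ for $y\ge1$.

Let $\ell\ge4$. The binomial theorem gives
\[
\E\bigl(y+\sqrt{2/\ell}\,Z\bigr)^{2\ell}=\sum_{i=0}^\ell\binom\ell i2^iy^{2\ell-2i}\chi_i=(2+y^2)^\ell\,\E\chi_I,\qquad
\chi_i:=\prod_{j=1}^i\Bigl(2-\frac{2j-1}\ell\Bigr),
\]
where $I$ is binomial with $\ell$ trials and success probability $\theta=2/(2+y^2)\le2/3$. By Jensen's inequality it suffices to show that $\E\ln\chi_I\ge0$.

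The midpoint rule overestimates the integral of a concave function. So, with $u=i/\ell$,
\[
\frac{\ln\chi_i}\ell\ge\int_0^u\ln(2-2t)\,dt=u\ln2-\sum_{j\ge2}\frac{u^j}{j(j-1)}\ge u\ln2-\frac{u^2+u^3}2 .
\]
The moments of $I/\ell$ satisfy $\E(I/\ell)=\theta$ and
\begin{align*}
\E(I/\ell)^2&=\theta\,\frac{1+(\ell-1)\theta}\ell\le\theta\Bigl(\frac23+\frac1{3\ell}\Bigr),\\
\E(I/\ell)^3&=\theta\,\frac{1+3(\ell-1)\theta+(\ell-1)(\ell-2)\theta^2}{\ell^2}\le\theta\Bigl(\frac49+\frac2{3\ell}\Bigr).
\end{align*}
Therefore
\[
\E\ln\chi_I\ge\ell\theta\Bigl(\ln2-\frac59-\frac1{2\ell}\Bigr)>0,
\]
since $\frac59+\frac18<0.69<\ln2$. \qed

\end{document}
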